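# Collapse Needs Both Signs: The Manifolds a Tied-Weight Denoiser Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** At small noise, the optimal denoiser for data on a manifold is close to the nearest-point projection. Huang et al. recently proved that a tied-weight two-layer network learns this map when its frozen output coefficients take both signs. The classical denoising autoencoder has only positive coefficients. Since the target is the gradient of a convex function, one might expect these to suffice. We determine exactly when they do. On a connected closed manifold, positive networks of unlimited width and with arbitrary nondecreasing activations reach the Bayes risk to leading order if and only if the manifold is an orthogonal product of round spheres and *equatorial loops*, an explicit family of centrally symmetric spherical curves. On every other manifold, their best score error at noise variance $h$ has order $1/h$, the same order as for the zero score. On the exceptional manifolds it is $O(h)$, or $O(\log(1/h))$ in borderline cases. We also construct curves on which positive networks remove an arbitrarily small fraction of the noise. A negative skip connection repairs the model, but no fixed strength works for all manifolds.

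## 1 Introduction

Denoising score matching began with one model, the tied-weight autoencoder $x\mapsto c+W\sigma(W^\top x+b)$ with an increasing activation. Vincent [2] showed that training it to denoise is score matching for the energy of a Gaussian restricted Boltzmann machine (RBM). The model came with a geometric picture, in which the network returns a corrupted point to the data manifold [3]. For the unconstrained optimal denoiser, this picture is now a theorem.

Huang et al. [1] proved it for a trained network. They study the map $W\,\mathrm{diag}(a)\,\sigma(W^\top x+b)$ and show that annealed mean-field Langevin dynamics brings it within mean squared distance $O(h^2)$ of the projection onto any smooth closed manifold. They call this *collapse*. Their coefficients $a_j$ are frozen, half at $+A$ and half at $-A$. In the classical autoencoder all of them equal $1$.

The negative half looks dispensable. The Jacobian of the optimal denoiser is a rescaled posterior covariance, so it is positive semidefinite. Positive coefficients impose this property on the network, and they represent the projection onto any linear subspace exactly. We therefore ask:

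*Onto which curved manifolds can a tied-weight network collapse without negative neurons?*

We answer this for all connected closed manifolds, in every dimension and codimension.

- **Classification.** Collapse is possible exactly on orthogonal products of round spheres and equatorial loops. The only such hypersurface is the round sphere. No embedding of $SO(3)$ or of the Klein bottle qualifies.
- **A gap in the risk.** On every other manifold the best score error has order $1/h$, whatever the width, activations and training method. On the exceptional products it is $O(\log(1/h))$. Away from borderline loops it is $O(h)$, so the density is captured as well.
- **Size of the failure and its repair.** There are curves in $\mathbb R^d$ with Bayes risk about $h$ on which every positive network has risk almost $dh$. A negative skip connection restores consistency, but its strength must depend on the manifold.

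## 2 Related Work

**Shallow denoisers.** The closest work is [1], whose Lemma 4.1 and Theorem 4.2 give approximation and convergence with signed coefficients. Alain and Bengio [4] and Saremi [5] discuss the constraints that an autoencoder's parametrization places on the score. Cui and Zdeborová [6] analyze tied denoisers with a trainable skip connection on Gaussian mixtures. Recent positive results for curved data use richer models, such as multivariate learned activations [7] or multi-chart networks [8]. Dogariu and Bruna [9] prove width lower bounds for shallow score networks in high dimension. Our obstruction holds at infinite width and already in the plane.

**Sums of convex ridge functions.** Positive networks are gradients of such sums, which are also used as learned regularizers [10]. They are known not to be universal among monotone gradient maps. Chaudhari, Pranav and Moura [11] point this out and recover universality with softmax activations. In convex geometry, the corresponding fact is that not every symmetric convex body is a zonoid [12]. This does not decide our question, because to leading order small-noise denoising constrains only the values and first derivatives of the network along the manifold. We know of no earlier characterization of the manifolds that this class can denoise. We borrow the view of a network as a measure on hyperplanes, which appears in [13] and, for monotone maps, in [14].

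**Submanifold geometry.** Principal normals and the Gauss–Codazzi calculus are standard [15]. Our passage from parallel distributions to an orthogonal product follows the idea of Moore's lemma [16]. Strict equatorial loops are transnormal curves in the sense of Robertson [17]. The new steps are to extract perpendicular hyperplanes from a small denoising loss and to classify the manifolds that have enough of them.

## 3 Positive Networks for Score Learning

### 3.1 Preliminaries

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices. For a vector field $Q$, $\nabla Q$ is its Jacobian. Constants may depend on the manifold, the density and $d$, but not on $h$ or on the network.

**Data distribution.** Throughout, $\mathcal M\subset\mathbb R^d$ is a connected compact $C^\infty$ submanifold without boundary, of dimension $k\ge1$ and reach $\tau$. The clean sample $Z$ has a smooth density $p_0\ge p_{\min}>0$ on $\mathcal M$. We write $\mathsf T_z,\mathsf N_z$ for the tangent and normal projectors, $d_{\mathcal M}$ for the distance to $\mathcal M$, and $U_r=\{d_{\mathcal M}<r\}$. The map $\Pi$ is a measurable nearest-point projection, which is smooth on $U_\tau$.

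**Diffusion process.** Let $\alpha=\sqrt{1-h}$ and $X=\alpha Z+\sqrt h\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $Z$. Let $p_h$ be the density of $X$. The optimal denoiser is
$$D_h(x)=x+h\nabla\log p_h(x)=\mathbb E[\alpha Z\mid X=x].$$
We use one result of [1], their Proposition 3.1. It gives a smooth function $\psi$ on $U_\tau$, equal to $\log p_0\circ\Pi$ plus a geometric term, such that
$$D_h=\Pi+h\nabla\psi+O(h^2)\quad\text{uniformly on }U_{\tau/2}.\tag{1}$$

**Score matching objective.** A map $P$ defines the score $(P(x)-x)/h$. Its score error and alignment risk are
$$L_h(P)=\frac1{2h^2}\mathbb E\|P(X)-D_h(X)\|^2,\qquad F_h(P)=\frac12\mathbb E\|P(X)-\Pi(X)\|^2 .$$
By (1) and a Gaussian tail bound, $\sqrt{F_h}=h\sqrt{L_h}+O(h)$. The Bayes denoising risk is $(k+o(1))h$, and $P$ exceeds it by $2h^2L_h(P)$. So $P$ is Bayes optimal to leading order exactly when $L_h(P)=o(1/h)$.

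### 3.2 Positive Networks

A **positive network** is a map
$$P(x)=c+\sum_{j=1}^m w_j\,\sigma_j(w_j^\top x),\qquad\|w_j\|=1,\tag{2}$$
where $m$ is arbitrary and each $\sigma_j$ is nondecreasing and of at most polynomial growth. Biases, weight norms and positive coefficients are absorbed into the $\sigma_j$. We study
$$L_h^+=\inf\{L_h(P):P\text{ is a positive network}\}.$$

The class contains the tied autoencoder with any monotone activation, the network of [1] with all $a_j\ge0$, and nonnegative skip connections. It also contains the denoiser of every Gaussian–Bernoulli RBM with visible variance at least $h$. Mean-field networks with nonnegative coefficients lie in its $L^2(p_h)$-closure (Lemma A.4), so they obey the same lower bounds.

### 3.3 Equatorial Products

An **equatorial loop** is a smooth embedded closed curve, of length $2\ell$, whose arclength parametrization satisfies
$$\gamma(s+\ell)=-\gamma(s),\qquad\langle\gamma'(s),\gamma(t)\rangle\ge0\quad\text{for }s\le t\le s+\ell.\tag{3}$$
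It is **strict** if the inequality is strict for $s<t<s+\ell$. Taking $t=s$ and $t=s+\ell$ shows that $\|\gamma\|$ is constant. An equatorial loop is thus a centrally symmetric spherical curve on which the distance from any point grows monotonically along both arcs to its antipode.

We call $\mathcal M$ an **equatorial product** if, after a translation, $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_r$ with $r\ge1$, where the factors lie in mutually orthogonal subspaces and each is a round sphere or an equatorial loop. The product is strict if all its loops are strict.

## 4 Theoretical Analysis

We first turn the learning problem into a geometric one, then solve that problem and return to the risk. The proofs are in Appendix A.

### 4.1 From Denoising to Rigidity

For a map $P$ of polynomial growth, put $\bar P(x)=\alpha^{-1}\mathbb E\,P(\alpha x+\sqrt h\,G)$. If $P$ is a positive network, then $\bar P$ is a positive network with smooth activations.

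**Lemma 4.1 (The risk controls the Jacobian).** *For all small $h$ and all such $P$,*
$$\big(\mathbb E\|\nabla\bar P(Z)-\mathsf T_Z\|^2\big)^{1/2}\le\sqrt{2hL_h(P)}+C\sqrt h .$$

This leads to an invariant that involves neither the noise nor the density:
$$\Delta(\mathcal M)=\inf_Q\int_{\mathcal M}\|\nabla Q(z)-\mathsf T_z\|\,dz ,$$
where $Q$ ranges over positive networks with smooth activations.

**Theorem 4.2 (Rigidity).** *If $\Delta(\mathcal M)=0$, then $\mathcal M$ is an equatorial product.*

The mechanism is as follows. A neuron adds the same matrix $\sigma'(b)ww^\top$ to the Jacobian at every point of the hyperplane $w^\top x=b$. Wherever that hyperplane crosses $\mathcal M$ obliquely, the neuron lets normal noise through, and no positive neuron can cancel it. The useful hyperplanes must therefore be perpendicular to $\mathcal M$ at all their crossings. Their normals must also span every tangent space. These two requirements force $\mathcal M$ to split into spheres and curves. On a curve, counting crossings then forces central symmetry.

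### 4.2 The Risk Dichotomy

**Theorem 4.3 (Dichotomy).** *As $h\to0$:*

1. *If $\mathcal M$ is not an equatorial product, then $L_h^+\asymp1/h$, and*
$$\liminf_{h\to0} hL_h^+\ge\tfrac12p_{\min}^2\Delta(\mathcal M)^2>0.$$
2. *If $\mathcal M$ is an equatorial product, then $L_h^+=O(\log(1/h))$. If the product is strict, then $L_h^+=O(h)$.*

*The bounds in part 2 are achieved by finite networks $\sum_ja_jw_j\operatorname{erf}(w_j^\top x+b_j)$ with all $a_j>0$.*

Part 2 and Lemma 4.1 give the converse of Theorem 4.2. In case 1, the dynamics of [1] started with nonnegative coefficients has $F_h\ge ch$ at all times and under every cooling schedule. With both signs it reaches $F_h=O(h^2)$. On strict products, one positive network achieves the same order $h$ as the bias term in the two-stage bound of [1, Theorem 4.3].

A vanishing amount of negativity does not suffice in case 1.

**Corollary 4.4 (Negative neurons must stay active).** *Let $P=P_+-P_-$, where $P_\pm$ are positive networks with Lipschitz activations. For small $h$,*
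$$\mathbb E\operatorname{div}P_-(X)\ge p_{\min}\Delta(\mathcal M)-\sqrt{2hL_h(P)}-C\sqrt h .$$

### 4.3 Skip Connections and the Worst Case

The simplest negative part is $P_-(x)=\beta x$. For a Gaussian RBM, this amounts to lowering the visible variance to $h/(1+\beta)$.

**Proposition 4.5 (Repair).** *For every $\mathcal M$ and $p_0$ there is $\beta>0$, independent of $h$, such that $\inf_PL_h(P-\beta\,\mathrm{id})=O(h^2)$, where $P$ ranges over positive networks.*

No value of $\beta$ serves all manifolds, and the failure can be almost total.

**Theorem 4.6 (Almost no denoising).** *For all $d\ge3$, $\beta\ge0$ and $\varepsilon\in(0,1)$, there is a smooth embedded closed curve in $\mathbb R^d$ with a smooth positive density such that*
$$\liminf_{h\to0}\ \frac1h\,\inf_{P\text{ positive}}\mathbb E\|P(X)-\beta X-Z\|^2\ \ge\ d-\varepsilon .$$

The corresponding limit is $d$ for the identity map and $1$ for the signed networks of [1]. At $\beta=0$, the sign constraint alone therefore costs a factor arbitrarily close to the ambient dimension.

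## 5 Examples

**Hypersurfaces.** Each factor of an equatorial product adds at least one to the codimension, and a planar equatorial loop is a circle. So the round sphere is the only hypersurface in case 2. A noncircular ellipse and a torus in $\mathbb R^3$ have $L_h^+\asymp1/h$. A product of two round circles in $\mathbb R^4$ has $L_h^+=O(h)$.

**Topology.** An equatorial product is diffeomorphic to a product of spheres, so its fundamental group is free abelian. Case 1 therefore applies to every embedding of $SO(n)$ for $n\ge3$, the projective plane, the Klein bottle, and any surface of genus at least two.

**A sharp threshold.** The translates of the signal $\cos x+\kappa\cos3x$ form the constant-speed curve $\gamma(s)=(\cos s,\sin s,\kappa\cos3s,\kappa\sin3s)$. It is symmetric about the origin, and
$$\langle\gamma'(s),\gamma(s+u)\rangle=\sin u\,\big(1+3\kappa^2(3-4\sin^2u)\big).$$
Hence $L_h^+=O(h)$ for $\kappa^2<1/3$, $L_h^+=O(\log(1/h))$ for $\kappa^2=1/3$, and $L_h^+\asymp1/h$ for $\kappa^2>1/3$. If the third harmonic is replaced by the second, central symmetry fails and every $\kappa\ne0$ is in case 1.

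## 6 Conclusion

Among connected closed manifolds, positive tied networks can collapse exactly onto products of round spheres and equatorial loops. The signed coefficients of [1] are needed on all others, although the target map is monotone. Our upper bounds concern approximation and give no bound on width or training time. We have not estimated $\Delta(\mathcal M)$ in terms of curvature, found the exact rate for borderline loops, or classified manifolds with boundary or several components.

## References

[1] W. Huang, A. Han, M. Bai, H. Zhou, Q. Zhang, T. Suzuki, K. Fukumizu. Provably learning diffusion models under the manifold hypothesis: Collapse and refine. arXiv:2605.20235, 2026.

[2] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation* 23, 2011.

[3] P. Vincent, H. Larochelle, Y. Bengio, P.-A. Manzagol. Extracting and composing robust features with denoising autoencoders. *ICML*, 2008.

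[4] G. Alain, Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR* 15, 2014.

[5] S. Saremi. On approximating $\nabla f$ with neural networks. arXiv:1910.12744, 2019.

[6] H. Cui, L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. *NeurIPS*, 2023.

[7] H. Lee, G. Braun, M. Imaizumi. Autoencoders with learnable activation achieve optimal reconstruction on nonlinear manifolds. arXiv:2612.14268, 2026.

[8] H. Yan, R. Lai, W. Liao. A geometric understanding of denoising autoencoder with applications to image denoising. arXiv:2611.19653, 2026.

[9] E. Dogariu, J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.

[10] A. Goujon, S. Neumayer, P. Bohra, S. Ducotterd, M. Unser. A neural-network-based convex regularizer for inverse problems. *IEEE Trans. Comput. Imaging* 9, 2023.

[11] S. Chaudhari, S. Pranav, J. M. F. Moura. Gradient networks. *IEEE Trans. Signal Process.* 73, 2025.

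[12] E. D. Bolker. A class of convex bodies. *Trans. Amer. Math. Soc.* 145, 1969.

[13] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*, 2020.

[14] L. V. Kovalev. Bi-Lipschitz embedding of projective metrics. *Conform. Geom. Dyn.* 18, 2014.

[15] M. Dajczer, R. Tojeiro. *Submanifold Theory: Beyond an Introduction*. Springer, 2019.

[16] J. D. Moore. Isometric immersions of Riemannian products. *J. Differential Geom.* 5, 1971.

[17] S. A. Robertson. Generalized constant width for manifolds. *Michigan Math. J.* 11, 1964.

[18] T. Bröcker, K. Jänich. *Introduction to Differential Topology*. Cambridge University Press, 1982.

## A Proofs of Main Results

### A.1 Proof of Lemma 4.1

Gaussian integration by parts gives $\sqrt h\,\nabla\bar P(z)=\mathbb E[P(\alpha z+\sqrt hG)G^\top]$. The functions $1,G_1,\dots,G_d$ are orthonormal, so every square-integrable vector $r(G)$ satisfies
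$$\mathbb E\|r\|^2\ge\|\mathbb Er\|^2+\|\mathbb E[rG^\top]\|^2.\tag{4}$$
Apply this, conditionally on $Z$, to $r=P(X)-Z-\sqrt h\,\mathsf T_ZG$. It gives
$$h\,\mathbb E\|\nabla\bar P(Z)-\mathsf T_Z\|^2\le\mathbb E\|r\|^2 .$$
On the event $\|X-Z\|<\tau/2$, Taylor's formula and (1) give
$$D_h(X)=Z+\sqrt h\,\mathsf T_ZG+O\big(h(1+\|G\|^2)\big).$$
The complement has probability $O(e^{-c/h})$, and $D_h$ is uniformly bounded. Hence
$$\|D_h(X)-Z-\sqrt h\,\mathsf T_ZG\|_{L^2}=O(h).\tag{5}$$
So $\|r\|_{L^2}\le h\sqrt{2L_h(P)}+Ch$, which proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Fix smooth positive networks $Q_n$ with $\nabla Q_n\to\mathsf T$ in $L^1(\mathcal M)$. Suppressing $n$ in the parameters, we have $\nabla Q_n(z)=\sum_j\sigma_j'(w_j^\top z)w_jw_j^\top$.

#### A.2.1 Perpendicular hyperplanes

Identify $(w,b)\in S^{d-1}\times\mathbb R$ with the oriented hyperplane $H=\{w^\top x=b\}$, and define the positive measure
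$$\mu_n=\sum_j\delta_{w_j}\otimes\sigma_j'(b)\,db .$$
Call $H$ *transversal* if $\mathsf T_zw\ne0$ on $\mathcal M\cap H$. By Sard's theorem, $\mu_n$-almost every $H$ is transversal. For measurable $f\ge0$, the coarea formula gives
$$\sum_j\int_{\mathcal M}f(z,w_j)\,\|\mathsf T_zw_j\|\,\sigma_j'(w_j^\top z)\,dz=\int\!\!\int_{\mathcal M\cap H}f(z,w)\,d\mathcal H^{k-1}(z)\,\mu_n(dH).\tag{6}$$
Define the *obliqueness* of a transversal hyperplane by
$$\mathcal A(H)=\int_{\mathcal M\cap H}\frac{\|\mathsf N_zw\|^2}{\|\mathsf T_zw\|}\,d\mathcal H^{k-1}(z).$$
Then (6) yields
$$\int\mathcal A\,d\mu_n\le\int_{\mathcal M}\operatorname{tr}(\mathsf N_z\nabla Q_n)\,dz\longrightarrow0.\tag{7}$$

Call $H$ a **cut** if it is a limit of transversal hyperplanes whose obliqueness tends to zero. The set of cuts is closed and invariant under reversal of orientation. For a cut $H$ and a point $z$, put
$$\Sigma_H=\{z\in\mathcal M\cap H:\mathsf T_zw\ne0\},\qquad S_z=\{w:z\in\Sigma_H\text{ for some cut }H=(w,b)\}.$$

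**Lemma A.1.**

(a) *For each cut, $\Sigma_H=\{z\in\mathcal M\cap H:w\in T_z\mathcal M\}$. Thus $\Sigma_H$ is a compact hypersurface of $\mathcal M$, possibly empty, with constant unit normal $w$.*

(b) *For every $z\in\mathcal M$, the set $S_z$ spans $T_z\mathcal M$.*

*Proof.* (a) Suppose $0<\|\mathsf T_zw\|<1$ at some $z\in\mathcal M\cap H$. By the implicit function theorem, every nearby hyperplane meets $\mathcal M$ near $z$ in a set whose $(k-1)$-measure is bounded below, and on which the integrand of $\mathcal A$ is bounded below. So $H$ is not a cut.

(b) Fix $z_0$ and a unit vector $v\in T_{z_0}\mathcal M$. Put $c=(4k)^{-1/2}$ and $\mathcal W=\{w:|w^\top v|\ge c\}$. Let $U\subset\mathcal M$ be a ball around $z_0$, so small that $\|\mathsf T_z-\mathsf T_{z_0}\|\le c/2$ on $\bar U$. There $v^\top\mathsf T_zv\ge3/4$, and $\|\mathsf T_zw\|\ge c/2$ for $w\in\mathcal W$. Integrating
$$v^\top\nabla Q_nv\le c^2\operatorname{tr}\nabla Q_n+\sum_{w_j\in\mathcal W}\sigma_j'(w_j^\top z)$$
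over $U$ gives
$$\liminf_n\sum_{w_j\in\mathcal W}\int_U\sigma_j'(w_j^\top z)\,dz\ge\tfrac12\operatorname{vol}(U).$$
By uniform transversality and compactness, $\int_{U\cap H}\|\mathsf T_zw\|^{-1}d\mathcal H^{k-1}$ is bounded over all $H$ with $w\in\mathcal W$. So by (6), the hyperplanes that have $w\in\mathcal W$ and meet $U$ carry $\mu_n$-mass bounded away from zero for large $n$.

By (7), they include transversal hyperplanes of arbitrarily small obliqueness. A subsequential limit is a cut that has $w\in\mathcal W$ and meets $\bar U$. Shrinking $U$ to $z_0$ and using closedness, we obtain $w\in S_{z_0}$ with $w^\top v\ne0$. Since $v$ was arbitrary, $S_{z_0}$ spans. ∎

#### A.2.2 Local structure

Let $\nabla^{\mathcal M}$ and $\nabla^\perp$ be the tangent and normal connections, $\mathrm{II}$ the second fundamental form, and $B_\xi$ the shape operator of a normal vector $\xi$. Along $\Sigma_H$, the constant vector $w$ is tangent to $\mathcal M$. The Gauss formula therefore gives
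$$\nabla^{\mathcal M}_xw=0,\qquad\mathrm{II}(x,w)=0\qquad\text{for tangent }x\perp w.\tag{8}$$
In particular, $\Sigma_H$ is totally geodesic in $\mathcal M$.

A normal vector $\eta$ at $z$ is a *principal normal* if its *principal space*
$$E_\eta=\{y\in T_z\mathcal M:\mathrm{II}(x,y)=\langle x,y\rangle\eta\ \text{ for all }x\in T_z\mathcal M\}$$
is nonzero. Distinct principal spaces are orthogonal, because $\mathrm{II}$ is symmetric. By (8), each $w\in S_z$ lies in a principal space. By Lemma A.1(b), $T_z\mathcal M$ is the orthogonal sum of its principal spaces, and each of them is spanned by elements of $S_z$.

**Lemma A.2.** *At every point, distinct principal normals are orthogonal. A nonzero principal normal at $z_0$ has exactly one nearby principal normal $\eta(z)$ at each nearby point $z$. The field $\eta$ is smooth, its principal spaces form a parallel subbundle $E$, and*
$$\nabla_x^\perp\eta=0\quad\text{whenever }x\perp y\text{ for some unit }y\in E.\tag{9}$$

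*Proof.* Let $\eta_1,\dots,\eta_g$ be the principal normals at $z_0$. Choose a smooth normal field $\xi$ such that the numbers $\langle\xi(z_0),\eta_i\rangle$ are distinct. Near $z_0$, the eigenvalues of $B_\xi$ form $g$ separated clusters, with smooth spectral projectors $\mathsf P_i$ and ranges $E_i$. Each principal space at a nearby point lies in an eigenspace of $B_\xi$, hence in one $E_i$. Thus $E_i$ and $E_i^\perp$ are both spanned by elements of $S_z$.

We claim that $\nabla^{\mathcal M}\mathsf P_i=0$. Along $\Sigma_H$, the vector $\mathsf P_iw$ is continuous and takes values in $\{0,w\}$, so it is locally constant. With (8), this gives $(\nabla_x^{\mathcal M}\mathsf P_i)w=0$ for $w\in S_z$ and $x\perp w$.

Now take $w\in S_z\cap E_i$ and $w'\in S_z\cap E_i^\perp$. The linear form $x\mapsto\langle(\nabla^{\mathcal M}_x\mathsf P_i)w,w'\rangle$ vanishes on $w^\perp$. By self-adjointness it also vanishes on $w'^\perp$, so it is zero. The off-diagonal blocks of $\nabla_x^{\mathcal M}\mathsf P_i$ therefore vanish. Differentiating $\mathsf P_i^2=\mathsf P_i$ shows that the diagonal blocks vanish too. This proves the claim.

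Curvature operators preserve parallel subbundles. So a plane spanned by a vector of $E_i$ and a vector of $E_j$, with $i\ne j$, has zero sectional curvature. At $z_0$, the Gauss equation identifies this curvature with $\langle\eta_i,\eta_j\rangle$. Since $z_0$ was arbitrary, the first assertion follows.

Suppose $\eta_i\ne0$. For $z$ near $z_0$, the principal normals belonging to $E_j(z)$ have the form $\mathrm{II}(y,y)$ with $y\in E_j(z)$ a unit vector, so they are close to $\eta_j$. For $j=i$, no two such vectors can be orthogonal. Hence $E=E_i$ is a single principal space, with a smooth principal normal $\eta$. Because $E$ is parallel,
$$(\nabla_x\mathrm{II})(v,y)=\langle v,y\rangle\nabla_x^\perp\eta\qquad\text{for }y\in E.$$
For unit $y\in E$, the Codazzi equation $(\nabla_x\mathrm{II})(y,y)=(\nabla_y\mathrm{II})(x,y)$ becomes $\nabla_x^\perp\eta=\langle x,y\rangle\nabla_y^\perp\eta$. This gives (9). ∎

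#### A.2.3 Global splitting

**Lemma A.3.** *If $k\ge2$, then $\mathcal M$ is a round sphere, or an orthogonal product of two sets neither of which is a point.*

*Proof.* **Case 1: some nonzero principal normal has $\dim E\ge2$.** By (9), $\nabla^\perp\eta=0$ near that point, so $\|\eta\|=1/r$ is locally constant. Let $\mathsf P$ be the projector onto $E$. Orthogonality of the principal normals gives $B_\eta=r^{-2}\mathsf P$, so the ambient derivative of $\eta$ is $-r^{-2}\mathsf P$. The ambient derivative of a section $y$ of $E$ in direction $x$ is $\nabla^{\mathcal M}_xy+\langle x,y\rangle\eta$.

It follows that the subspace $V=E\oplus\mathbb R\eta\subset\mathbb R^d$ is locally constant. Write $z_V$ for the component of $z$ in $V$. Its differential along $\mathcal M$ is $\mathsf P$, so $c=z_V+r^2\eta$ is locally constant too.

Fix these $V,c,r$. Let $O$ be the set of $z\in\mathcal M$ at which $\|z_V-c\|=r$ and $(c-z_V)/r^2$ is a principal normal with principal space $V\cap(z_V-c)^\perp$. The preceding argument shows that $O$ is nonempty and open.

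At a limit point of $O$, the vector $(c-z_V)/r^2$ is a nonzero principal normal whose principal space contains $V\cap(z_V-c)^\perp$. By Lemma A.2, that principal space has the same dimension as at nearby points of $O$, so the two spaces are equal. Hence $O$ is closed, and $O=\mathcal M$.

Every infinitesimal rotation of $V$ about $c$ is thus tangent to $\mathcal M$. Since $\mathcal M$ is compact, it is invariant under these rotations. Therefore $\mathcal M$ is the product of the sphere $\{\|z_V-c\|=r\}\subset V$ and a subset of $V^\perp$.

**Case 2: every nonzero principal normal has a one-dimensional principal space.** By the Gauss equation and Lemma A.2, $\mathcal M$ is flat. Let $f:\mathbb R^k\to\mathcal M$ be its Riemannian universal cover, and identify tangent spaces through $df$.

For each cut, $f^{-1}(\Sigma_H)$ is a closed totally geodesic hypersurface. Its components are therefore affine hyperplanes, which we call *walls*. On a wall with unit normal $\theta$, the vector $\partial_\theta f=\pm w$ is constant, and $\theta$ lies in a principal space. By (9), the function $\|\mathrm{II}(\theta,\theta)\|^2$ has zero derivative along the wall wherever it is nonzero. It is therefore constant on the wall.

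Let $u_0$ maximize $\|f\|$. There $\langle\mathrm{II}(y,y),f\rangle\le-1$ for every unit $y$, so all principal normals are nonzero. The principal spaces at $u_0$ are then the lines of an orthonormal basis $e_1,\dots,e_k$. Each hyperplane $u_0+e_i^\perp$ is a wall. Along it $\mathrm{II}(e_i,e_i)\ne0$, so $\mathbb Re_i$ remains a principal space.

A wall with normal $\theta\ne\pm e_i$ meets $u_0+e_i^\perp$. At a common point, $\theta$ lies in a principal space other than $\mathbb Re_i$, so $\theta\perp e_i$. This cannot hold for all $i$. Hence every wall is orthogonal to some $e_i$.

By Lemma A.1(b), every hyperplane $u+e_i^\perp$ must then be a wall. So $\partial_if$ depends only on $u_i$, and $f(u)=\sum_i\gamma_i(u_i)$. Since $f$ is isometric, $\gamma_i'(s)\perp\gamma_j'(t)$ for all $s,t$ and $i\ne j$. Thus $\mathcal M$ is an orthogonal product of $k$ nonconstant curves. ∎

Suppose now that $\mathcal M=\mathcal M_1\times\mathcal M_2\subset V\oplus V^\perp$. A slice $\mathcal M_1\times\{z_2\}$ is the image of a smooth retraction of $\mathcal M$. The image of a smooth retraction of a connected manifold is a closed submanifold [18, §5]. So both factors are connected compact manifolds without boundary.

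For a smooth positive network $Q$, the map $x\mapsto Q(x+z_2)_V$ is a smooth positive network on $V$, and its Jacobian is a diagonal block of $\nabla Q$. Fubini's theorem gives
$$\Delta(\mathcal M_1)\operatorname{vol}(\mathcal M_2)\le\Delta(\mathcal M)=0,$$
and likewise for $\mathcal M_2$. By induction on $k$, it remains to treat curves.

#### A.2.4 Curves

Let $\gamma:\mathbb R\to\mathcal M$ be an arclength parametrization with minimal period $2\ell$. Let $H_s$ be the hyperplane through $\gamma(s)$ with normal $\gamma'(s)$. By Lemma A.1(b), every $H_s$ is a cut. Put $g(s,t)=\langle\gamma'(s),\gamma(t)-\gamma(s)\rangle$. By Lemma A.1(a),
$$\Gamma:=\{(s,t):g=0,\ \partial_tg\ne0\}=\{(s,t):H_t=\pm H_s\}.$$
The second description shows that $\Gamma$ is closed and symmetric. The first shows that it is locally a smooth graph $t=\phi(s)$. By symmetry, each branch $\phi$ is a local diffeomorphism whose inverse is also a branch.

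**Step 1: branches preserve length.** The function $\sum_j\sigma_j'(w_j^\top\gamma)|w_j^\top\gamma'|$ lies between $\gamma'^\top\nabla Q_n\gamma'$ and $\operatorname{tr}\nabla Q_n$. Both tend to $1$ in $L^1$. So (6) gives, for every interval $I$ shorter than a period,
$$|I|=\lim_n\int\#(H\cap\gamma(I))\,\mu_n(dH).\tag{10}$$
Let $I$ be a short compact interval in the domain of a branch $\phi$, on which $\|\gamma'(s)-\gamma'(s')\|\le1/2$. Let $I'\supset\phi(I)$ be a slightly larger open interval.

There is $\varepsilon\in(0,1]$ such that every transversal $H$ that meets $\gamma(I)$ and has $\mathcal A(H)<\varepsilon$ also meets $\gamma(I')$. Indeed, a sequence of hyperplanes meeting $\gamma(I)$ with $\mathcal A\to0$ has a subsequence converging to $\pm H_s$ for some $s\in I$. This limit crosses $\gamma(I')$ transversally at $\gamma(\phi(s))$, so all nearby hyperplanes meet $\gamma(I')$.

If a transversal $H$ meets $\gamma(I)$ more than once, Rolle's theorem gives $|w^\top\gamma'|\le1/2$ on $I$. Each of these crossings then contributes at least $1$ to $\mathcal A(H)$. In all cases,
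$$\#(H\cap\gamma(I))\le\#(H\cap\gamma(I'))+\mathcal A(H)/\varepsilon .$$
By (7) and (10), $|I|\le|I'|$. Hence $|\phi'|\ge1$. The same holds for the inverse branch, so $|\phi'|=1$.

**Step 2: $g(s,\cdot)$ changes sign only across $\Gamma$.** Suppose $g(s,t_1)g(s,t_2)<0$. The transversal hyperplanes that approximate the cut $H_s$ eventually meet $\gamma([t_1,t_2])$. Their obliqueness tends to zero, so $|w^\top\gamma'|\to1$ at these crossings. A limit point $t\in(t_1,t_2)$ satisfies $(s,t)\in\Gamma$.

**Step 3: the next crossing is the antipode.** The fibers of $\Gamma$ are discrete, and the fiber over $s$ contains $s$ and $s+2\ell$. Put $\phi(s)=\min\{t>s:(s,t)\in\Gamma\}$. Since $\Gamma$ is closed and locally a graph, including along the diagonal, $\phi$ is a smooth branch defined on all of $\mathbb R$. As $\phi(s)-s$ is bounded, Step 1 gives $\phi(s)=s+\ell'$ with $0<\ell'\le2\ell$.

The function $g(s,\cdot)$ is positive just after $s$. By Step 2, it is nonnegative on $[s,s+\ell']$. Its derivative at the right endpoint is therefore $-1$, which means $\gamma'(s+\ell')=-\gamma'(s)$. So $\ell'<2\ell$, and after a translation $\gamma(s+\ell')=-\gamma(s)$. Then $2\ell'$ is a period, which forces $\ell'=\ell$.

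Finally, $g(s,s+\ell)=0$ gives $\langle\gamma'(s),\gamma(s)\rangle=0$. The inequality $g\ge0$ is now the inequality in (3). This proves Theorem 4.2. ∎

### A.3 Proof of Theorem 4.3

**Part 1.** For every positive network $P$, Lemma 4.1 gives
$$p_{\min}\Delta(\mathcal M)\le\mathbb E\|\nabla\bar P(Z)-\mathsf T_Z\|\le\sqrt{2hL_h(P)}+C\sqrt h ,$$
and $\Delta(\mathcal M)>0$ by Theorem 4.2. The identity is a positive network, and $L_h(\mathrm{id})=O(1/h)$ by (5).

**Part 2** uses three lemmas. A *positive mixture* is a map
$$x\mapsto c+\int w_\theta\,\sigma_\theta(w_\theta^\top x)\,q(d\theta),$$
where $q$ is a positive measure, $\int\|w_\theta\|\,dq<\infty$, and the $\sigma_\theta$ are nondecreasing and uniformly bounded.

**Lemma A.4.** *Every positive mixture is an $L^2(p_h)$-limit of finite erf networks with positive coefficients.*

*Proof.* The closure of these networks is a convex cone. It contains
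$$w\operatorname{sign}(w^\top x-b)=\lim_{r\to\infty}r^{-1}(rw)\operatorname{erf}(rw^\top x-rb).$$
Letting $b\to-\infty$ shows that it contains all constants. A bounded nondecreasing function is a bounded almost-everywhere limit of constants plus positive combinations of steps. So the cone contains every integrand, and hence the Bochner integral. ∎

**Lemma A.5.** *For $R,K>0$ there are $\beta,C>0$ with the following property. For every $\varphi\in C_c^\infty(B_R)$ with $\|\varphi\|_{C^{d+3}}\le K$, some positive mixture bounded by $C$ equals $\beta x+\nabla\varphi(x)$ on the ball $B_R$.*

*Proof.* Let $dw$ be the uniform probability measure on $S^{d-1}$. Fourier inversion in polar coordinates gives
$$\varphi(x)=\int g_w(w^\top x)\,dw,\qquad g_w(t)=c_d\operatorname{Re}\int_0^\infty\hat\varphi(rw)e^{irt}r^{d-1}dr .$$
The bound $|\hat\varphi(\xi)|\lesssim K(1+\|\xi\|)^{-d-3}$ shows that $g_w'$ and $g_w''$ are uniformly bounded. Since $x=d\int ww^\top x\,dw$,
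$$\beta x+\nabla\varphi(x)=\int w\,\sigma_w(w^\top x)\,dw,\qquad\sigma_w(t)=(\beta d)\,t+g_w'(t).$$
For large $\beta$, every $\sigma_w$ is nondecreasing. Clip its argument to $[-R,R]$. ∎

**Lemma A.6.** *Let $\mathcal M$ be an equatorial product. For small $\varepsilon>0$ there are uniformly bounded positive mixtures $P_\varepsilon$, and smooth functions $\varphi_\varepsilon$ uniformly bounded in $C^{d+3}$ on a fixed tube, such that*
$$P_\varepsilon=\Pi+\varepsilon\nabla\varphi_\varepsilon\quad\text{on }U_{\varepsilon/4}.$$
*If the product is strict, some positive mixture $P_0$ equals $\Pi$ on a fixed tube.*

*Proof.* Projection onto an orthogonal product acts factor by factor, so it suffices to treat one factor in its own subspace. For a sphere of radius $r$, rotation invariance shows that $rx/\|x\|$ is a positive multiple of $\int w\operatorname{sign}(w^\top x)\,dw$. We take $\varphi_\varepsilon=0$.

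Let $\gamma$ be an equatorial loop. Since $\langle\gamma'',\gamma\rangle=-1$, there is $\delta\in(0,\ell/4)$ with $\langle\gamma''(s),\gamma(t)\rangle\le-1/2$ for $|s-t|\le\delta$.

*Tilting the normal hyperplanes.* No arc of length less than $\ell$ has $0$ in its convex hull. To see this, suppose $\sum_i\lambda_i\gamma(t_i)=0$ with all $\lambda_i>0$, and let $a=\min t_i$ and $b=\max t_i<a+\ell$. The vector
$$v=\gamma(a)+\gamma(b)=\int_{b-\ell}^a\gamma'(s)\,ds$$
is nonzero because $\gamma$ is embedded. By (3), $\langle v,\gamma(t)\rangle\ge0$ on $[a,b]$. Also $\langle v,\gamma(a)\rangle=\|v\|^2/2>0$. This is a contradiction.

Separation and a partition of unity now give a smooth $2\ell$-periodic field $u$ with
$$\langle u(s),\gamma(t)\rangle\ge1\quad\text{for }s+\delta\le t\le s+\ell-\delta .$$
Replacing $u(s)$ by $(u(s)-u(s+\ell))/2$ preserves this inequality and makes $u(s+\ell)=-u(s)$. Define
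$$\gamma_\varepsilon(s)=\gamma(s)+\frac\varepsilon2\int_{s-\ell}^su,\qquad P_\varepsilon(x)=\frac12\int_0^{\ell}\gamma_\varepsilon'(s)\operatorname{sign}\langle\gamma_\varepsilon'(s),x\rangle\,ds .$$
Then $\gamma_\varepsilon(s+\ell)=-\gamma_\varepsilon(s)$ and $\gamma_\varepsilon'=\gamma'+\varepsilon u$. The map $P_\varepsilon$ is a positive mixture, and its integrand is $\ell$-periodic.

*A smooth potential.* Let $x$ lie in a small fixed tube, let $\Pi(x)=\gamma(t)$, and let $|\varepsilon|$ be small. On $[t-\delta,t+\delta]$, the function $s\mapsto\langle\gamma_\varepsilon'(s),x\rangle$ has derivative at most $-1/4$. Its value at $t$ is $O(\varepsilon)$. So it has a unique zero $s_*$ in this interval, which is smooth in $(x,\varepsilon)$ and equals $t$ at $\varepsilon=0$.

The function $V_\varepsilon(x)=\langle\gamma_\varepsilon(s_*),x\rangle$ satisfies $\nabla V_\varepsilon=\gamma_\varepsilon(s_*)$, and $\nabla V_0=\Pi$. Put $\varphi_\varepsilon=(V_\varepsilon-V_0)/\varepsilon$. It is uniformly bounded in $C^{d+3}$ on a smaller fixed tube.

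*Evaluating the network.* Suppose also that $\|x-\gamma(t)\|<\varepsilon/4$, with $\varepsilon$ so small that $\|\gamma_\varepsilon'\|\le2$. For $s\in[t-\ell+\delta,t-\delta]$,
$$\langle\gamma_\varepsilon'(s),x\rangle\ge\langle\gamma'(s),\gamma(t)\rangle+\varepsilon-\varepsilon/2>0.\tag{11}$$
Together with the monotonicity on $[t-\delta,t+\delta]$ and antiperiodicity, this shows that $\langle\gamma_\varepsilon'(s),x\rangle>0$ on all of $(s_*-\ell,s_*)$. Therefore
$$P_\varepsilon(x)=\frac12\int_{s_*-\ell}^{s_*}\gamma_\varepsilon'(s)\,ds=\gamma_\varepsilon(s_*)=\Pi(x)+\varepsilon\nabla\varphi_\varepsilon(x).$$
For a strict loop, $\langle\gamma'(s),\gamma(t)\rangle$ has a positive lower bound on the range used in (11). The same computation then works with $\varepsilon=0$ on a fixed tube. ∎

We can now finish part 2. In the strict case, take $\varepsilon=0$ and $\varphi_0=0$. Otherwise take $\varepsilon=K\sqrt{h\log(1/h)}$ with $K$ large. Put $\lambda=\varepsilon+h$.

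Let $\chi$ be a smooth cutoff that is supported in the fixed tube and equals $1$ near $\mathcal M$. The functions $\varphi=\chi\,(h\psi-\varepsilon\varphi_\varepsilon)/\lambda$ are bounded in $C^{d+3}$ uniformly in $h$. Let $S$ be the mixture that Lemma A.5 provides for $\varphi$, on a ball containing the tube. Set
$$P=\frac{P_\varepsilon+\lambda S}{1+\beta\lambda}.$$
This is a uniformly bounded positive mixture.

Let $U$ be $U_{\varepsilon/4}$, or a small fixed tube in the strict case. On $U$,
$$P-(\Pi+h\nabla\psi)=\frac{\beta\lambda}{1+\beta\lambda}\,(x-\Pi-h\nabla\psi).$$
By (1), $\|P-D_h\|\le C\lambda(d_{\mathcal M}+h)$ on $U$. Since $d_{\mathcal M}(X)\le\sqrt h\|G\|+Ch$, we have $\mathbb E\,d_{\mathcal M}(X)^2=O(h)$ and $\mathbb P(X\notin U)=O(h^3)$. Thus
$$L_h(P)\le C\,\frac{\lambda^2h+h^3}{h^2}.$$
This is $O(h)$ in the strict case and $O(\log(1/h))$ otherwise. Lemma A.4 transfers the bound to finite erf networks with positive coefficients. ∎

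### A.4 Proofs of Corollary 4.4 and Proposition 4.5

*Corollary 4.4.* The matrix $\nabla\bar P_-(z)=\mathbb E\,\nabla P_-(\alpha z+\sqrt hG)$ is positive semidefinite, so its norm is at most its trace. Hence
$$p_{\min}\Delta(\mathcal M)\le\mathbb E\|\nabla\bar P_+(Z)-\mathsf T_Z\|\le\mathbb E\|\nabla\bar P(Z)-\mathsf T_Z\|+\mathbb E\operatorname{div}P_-(X).$$
Now apply Lemma 4.1. ∎

*Proposition 4.5.* On $U_\tau$ we have $\Pi=\nabla V$ with $V=(\|x\|^2-d_{\mathcal M}^2)/2$. Take $\chi\in C_c^\infty(U_\tau)$ equal to $1$ on $U_{\tau/2}$, and apply Lemma A.5 to $\chi\,(V+h\psi)$. This gives a constant $\beta$ independent of $h$ and uniformly bounded positive mixtures $P$ with
$$P-\beta\,\mathrm{id}=\Pi+h\nabla\psi=D_h+O(h^2)\quad\text{on }U_{\tau/2}.$$
Outside the tube the error grows at most linearly, and its contribution to $L_h$ is exponentially small. Lemma A.4 completes the proof. ∎

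### A.5 Proof of Theorem 4.6

We build a curve out of segments that fill a ball almost uniformly, in both position and direction.

**Construction.** Take a large multiple $n$ of $d$. Let $v_1,\dots,v_n$ be the union of $n/d$ orthonormal bases, chosen so that any $d$ of the vectors are linearly independent. Independent Haar-random bases have this property almost surely. Then $\sum_iv_iv_i^\top=(n/d)I$. By compactness, for all small $\eta>0$, each unit vector $w$ has $|w^\top v_i|<\eta$ for at most $d-1$ indices.

Let $\Lambda_i$ be the union of the lines parallel to $v_i$ through a cubic lattice of mesh $\rho$ in $v_i^\perp$. Since $d\ge3$, generic shifts of the lattices make the $\Lambda_i$ disjoint. Put $\kappa=\rho\sqrt d\,(1+1/\eta)$ and, using closed balls,
$$K_\pm=\bigcup_i\Lambda_i\cap B_{1\pm\kappa}.$$
These sets are finite unions of disjoint segments. For fixed $n$ and $\eta$, their lengths satisfy $|K_-|/|K_+|\to1$ as $\rho\to0$.

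Join the segments of $K_+$ by arcs in general position to form a smooth embedded closed curve $\mathcal M$. Choose a smooth positive density with $p_0\ge(1-\eta)/|K_+|$ on $K_+$.

**A bound for each neuron.** Fix a unit vector $w$ and a continuous $f\ge0$. Put $I=\int_{B_1}f(w^\top x)\,dx$. Suppose $|w^\top v_i|\ge\eta$, and let $Y\subset v_i^\perp$ be a half-open cell of the unshifted lattice, containing $0$. The map
$$\Lambda_i\times Y\to\mathbb R^d,\qquad(z,y)\mapsto z+y-\frac{w^\top y}{w^\top v_i}\,v_i$$
is a measure-preserving bijection. It preserves the value of $w^\top z$ and moves $z$ by at most $\kappa$. Consequently,
$$\int_{\Lambda_i\cap B_{1-\kappa}}f(w^\top z)\,dz\ \le\ \rho^{1-d}I\ \le\ \int_{\Lambda_i\cap B_{1+\kappa}}f(w^\top z)\,dz .$$
Summing the right inequality over these indices gives $(n-d)\rho^{1-d}I\le\int_{K_+}f(w^\top z)\,dz$.

Let $v(z)$ be the direction of the segment through $z$. Use the left inequality for the same indices, and $(w^\top v_i)^2<\eta^2$ for the others. This gives
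$$\int_{K_-}(w^\top v)^2f(w^\top z)\,dz\le\vartheta\int_{K_+}f(w^\top z)\,dz,\qquad\vartheta=\frac n{d(n-d)}+\eta^2 .$$
Take $f=\sigma_j'$ and sum over the neurons. Every smooth positive network $Q$ then satisfies
$$\mathbb E\operatorname{div}Q(Z)\ge\frac{1-\eta}{\vartheta\,|K_+|}\int_{K_-}v^\top\nabla Q\,v\,dz .\tag{12}$$
Choose $n$ large, then $\eta$ small, then $\rho$ small, so that
$$(1+\beta)\,\frac{(1-\eta)|K_-|}{\vartheta\,|K_+|}\ge(1+\beta)d-\frac\varepsilon2 .\tag{13}$$

**The risk.** Consider any sequence $h\to0$ and positive networks $P_h$ with risks $R_h=\mathbb E\|P_h(X)-\beta X-Z\|^2$. We may assume $R_h\le dh$. Let $Q_h=\bar P_h$. By (4),
$$R_h\ge\mathbb E\|\alpha Q_h(Z)-(1+\alpha\beta)Z\|^2+h\,\mathbb E\|\nabla Q_h(Z)-\beta I\|^2.\tag{14}$$
The first term shows that $Q_h\to(1+\beta)\,\mathrm{id}$ in $L^2(\mathcal M)$. On each segment of $K_-$, the nonnegative functions $v^\top\nabla Q_hv$ therefore converge to $1+\beta$ in the sense of distributions. Testing against cutoffs with values in $[0,1]$ gives
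$$\liminf_{h\to0}\int_{K_-}v^\top\nabla Q_h\,v\,dz\ge(1+\beta)|K_-| .$$
By (12) and (13), $\liminf\mathbb E\operatorname{div}Q_h(Z)\ge(1+\beta)d-\varepsilon/2$. Since $\|A\|^2\ge(\operatorname{tr}A)^2/d$, the second term of (14) yields
$$\liminf_{h\to0}\frac{R_h}h\ge\frac{(d-\varepsilon/2)^2}d\ge d-\varepsilon .\qquad∎$$
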